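\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,graphicx}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Exponential Families Whose Even Central Moments Are Polynomials in the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exponential Families with a Variance Formula}
\institute{}
\maketitle

\begin{abstract}
Skorski proved that the even central moments of the binomial distribution are polynomials in its variance. We ask which other natural exponential families on the real line have such a \emph{variance formula}. For non-Gaussian families the property means that the squared third central moment is a polynomial $Q$ in the variance.

We list all families with $\deg Q\leqslant 3$. Besides classical laws, the list contains two types built from theta functions. For real-rooted $Q$ of any degree $\geqslant3$ with positive leading coefficient, a family exists if and only if \emph{one explicit inequality} holds, and it is then infinitely divisible. For arbitrary $Q$ of degree $\geqslant4$ we give a necessary and sufficient condition for existence up to a shift of the variance. As an application, \emph{the binomial is the only family with bounded support that has a variance formula}, up to affine maps.

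\keywords{Binomial Distribution \and Central Moments \and Exponential Families \and Elliptic Functions.}
\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

The central moments of $\mathrm{Binom}(n,p)$ are unwieldy as polynomials in $p$. Skorski~\cite{Sk} showed that they simplify when written in $\sigma^2=p(1-p)$: the even ones lie in $\Z[n,\sigma^2]$ and the odd ones in $(1-2p)\Z[n,\sigma^2]$. His proofs use the symmetry $p\leftrightarrow1-p$, but symmetry alone does not explain the phenomenon. The Poisson family has such formulas and no such symmetry. The exponential tilts of the uniform law on $\{0,1,2\}$ have the symmetry and, as we will see, no such formulas. This raises the converse question: \emph{which families have even central moments that are polynomials in the variance?} Varying $p$ is an exponential tilt, so we pose it for natural exponential families.

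These families are usually classified by how the variance depends on the \emph{mean}. Morris~\cite{Mo} found the six types with quadratic dependence, and Letac and Mora~\cite{LM} settled the cubic case. Later work treats algebraic, elliptic, higher-degree and multivariate variance functions~\cite{BI,Le,Ba,HL}. Our condition does not involve the mean. It holds for all six Morris types and, unlike his condition, is preserved by adding independent Gaussian noise.

Two further lines of work come close. Linear relations between cumulants are a classical source of characterizations of Poisson and Gaussian laws and their convolutions~\cite{LL,BH}, and the easy case $\deg Q\leqslant2$ below is of this kind. Agostini and Am\'endola~\cite[Prop.~5.10]{AA} used the equation of an elliptic curve to express the moments of the discrete Gaussian~\cite{Ke} through the first three. That example is therefore theirs. We know of no earlier classification of the families with a variance formula.

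\subsection{Summary of Contributions}
In terms of the polynomial $Q$ defined below, we obtain:
\begin{itemize}
\item \textbf{a complete list} for $\deg Q\leqslant3$, which extends the Morris class;
\item \textbf{an exact existence criterion} for real-rooted $Q$ of any degree $\geqslant3$ with positive leading coefficient;
\item \textbf{an existence criterion up to a shift} for every $Q$ of degree $\geqslant4$;
\item \textbf{a characterization of the binomial} among families with bounded support.
\end{itemize}

\subsection{Preliminaries}

\subsubsection{Exponential Families}
Let $\nu$ be a positive measure on $\R$, not concentrated at a point, and let $L(\theta)=\int e^{\theta x}\nu(dx)$. Assume that the interior $\Theta$ of $\{\theta\in\R:L(\theta)<\infty\}$ is non-empty. The \emph{family} generated by $\nu$ consists of the laws $e^{\theta x}\nu(dx)/L(\theta)$ for $\theta\in\Theta$. With $K=\log L$, the variance is $v=K''>0$. Differentiating the central moments $\mu_d$ in $\theta$ gives
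\begin{equation}\label{eq:rec}
\mu_{d+1}=\mu_d'+d\,v\,\mu_{d-1},\qquad\text{so}\qquad \mu_3=v',\quad \mu_4=v''+3v^2 .
\end{equation}
Gaussian families, which are those with constant $v$, are excluded throughout.

\subsubsection{Variance Formulas}
A family has a \emph{variance formula} if $\mu_4$ is a polynomial in $v$ with coefficients independent of $\theta$. Since $v$ is analytic and non-constant, this holds exactly when there is a real polynomial $Q$ with
\begin{equation}\label{eq:ode}
(v')^2=Q(v),\qquad v''=\tfrac12Q'(v).
\end{equation}
The first equation says $\mu_3^2=Q(v)$, and it implies the second. We say that the family \emph{realizes} $Q$. We write $k$ for the degree of $Q$ and $a$ for its leading coefficient. For the binomial, $v=n\sigma^2$ and $Q(u)=u^2-4u^3/n$.

Affine maps of the random variable preserve the property and the degree $k$, so we may substitute $\theta\mapsto b\theta+b'$ with $b\ne0$. Convolving $\nu$ with the Gaussian law $N(0,c)$ replaces $v$ by $v+c$ and $Q(u)$ by $Q(u-c)$.

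\subsubsection{Laplace Transforms}
We use three standard facts.
\begin{description}
\item[(F1)] $L$ is holomorphic on $\Theta+i\R$, and $|L(\theta+it)|\leqslant L(\theta)$. Hence $v=(L'/L)'$ is meromorphic there. Its poles are the zeros of $L$, and a zero $\theta_0$ of order $n$ gives the principal part $-n/(\theta-\theta_0)^2$.
\item[(F2)] A finite endpoint of $\Theta$ is a singular point of $L$ \cite[Ch.~II, \S5]{Wi}.
\item[(F3)] If moment generating functions converge to a finite limit on an interval around $0$, then the laws converge weakly to a law with that moment generating function near $0$ \cite{Cu}.
\end{description}

\subsection{Results}

\subsubsection{From One Moment to All}
Our definition mentions only $\mu_4$, but it gives formulas of the shape found in~\cite{Sk} at every order.

\begin{proposition}[The Fourth Moment Decides]\label{prop:all}
If a family realizes $Q$, then $\mu_{2j}=F_j(v)$ and $\mu_{2j+1}=\mu_3\,G_j(v)$. Here $F_0=1$, $G_0=0$ and
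\[
F_{j+1}=QG_j'+\tfrac12Q'G_j+(2j+1)uF_j,\qquad G_{j+1}=F_{j+1}'+(2j+2)uG_j .
\]
If $k\leqslant3$, then $\deg F_j\leqslant j$.
\end{proposition}
This follows by induction on inserting \eqref{eq:ode} into \eqref{eq:rec}.

\subsubsection{Quadratic Formulas}
We first treat $k\leqslant3$. This is the case where $\mu_4$ has degree at most two in $v$, as it does for the binomial.

\begin{theorem}[Classification]\label{thm:list}
A non-Gaussian family has a variance formula with $k\leqslant3$ if and only if it is an affine image of the family generated by $\nu_0*N(0,c)$, where $c\geqslant0$ and $\nu_0$ is listed in Table~\ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
&Type&Laplace transform $L_0$&$\Theta$&$\mu_4-3v^2$\\
\midrule
1&Poisson, Skellam&$\exp(\alpha_+z+\alpha_-/z)$&$\R$&$v$\\
2&binomial&$(1+z)^n$&$\R$&$v-6v^2/n$\\
3&sum of discrete Gaussians&$\big(\sum_{j\in\Z}\rho^{j(j-1)/2}z^j\big)^n$&$\R$&$E_2v-6v^2/n+n\Delta$\\
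4&gamma&$(-\theta)^{-r}$&$(-\infty,0)$&$6v^2/r$\\
5&hyperbolic secant&$(-\sin\theta)^{-r}$&$(-\pi,0)$&$-4v+6v^2/r$\\
6&negative binomial&$(1-z)^{-r}$&$(-\infty,0)$&$v+6v^2/r$\\
7&elliptic negative binomial&$\prod_{j\geqslant0}[(1-\rho^jz)(1-\rho^{j+1}/z)]^{-r}$&$(\log\rho,0)$&$E_2v+6v^2/r-r\Delta$\\
\bottomrule
\end{tabular}}
\caption{Quadratic variance formulas. Here $z=e^\theta$, $n$ is a positive integer, $r>0$, $0<\rho<1$, and $\alpha_\pm\geqslant0$ are not both zero. The constants are $E_2=1-24\sum_{j\geqslant1}j\rho^j/(1-\rho^j)$, $E_4=1+240\sum_{j\geqslant1}j^3\rho^j/(1-\rho^j)$ and $\Delta=(E_4-E_2^2)/24$.}
\label{tab}
\end{table}

\begin{remark}[Elliptic Deformation]
Rows 3 and 7 become rows 2 and 6 as $\rho\to0$. The binomial formulas of~\cite{Sk} are thus the limiting case of formulas whose coefficients are polynomials in Eisenstein series.
\end{remark}

\subsubsection{Formulas of Higher Degree}
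When $k\geqslant4$, the polynomial $Q$ determines the family up to translation and reflection (Lemma~\ref{lem:shape}). The problem is to decide which $Q$ occur.

Let $Q(u)=a\prod_{j=1}^k(u-u_j)$ have real roots $u_1\geqslant\dots\geqslant u_k$. If $u_2$ is a multiple root, put $m(Q)=u_2$. Otherwise put
\[
m(Q)=\int_{u_2}^{u_1}\frac{u\,du}{\sqrt{|Q(u)|}}\bigg/\int_{u_2}^{u_1}\frac{du}{\sqrt{|Q(u)|}} .
\]

\begin{theorem}[Real-Rooted Polynomials]\label{thm:real}
Let $Q$ have only real roots, with $k\geqslant3$ and $a>0$. Then $Q$ is realizable if and only if $m(Q)\geqslant0$, and the family is then infinitely divisible. If moreover the roots are simple, it is generated by the convolution of $N(0,m(Q))$ with a symmetric compound Poisson law on a lattice, up to translation.
\end{theorem}

Without the assumption on the roots we can still decide existence up to a shift of $Q$, that is, up to a Gaussian factor.

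\begin{theorem}[Arbitrary Polynomials]\label{thm:any}
For a real polynomial $Q$ of degree $k\geqslant4$ the following are equivalent.
\begin{enumerate}
\item[(a)] $Q(u-c)$ is realizable for some $c\in\R$.
\item[(b)] There is $c_*\in\R$ such that $Q(u-c)$ is realizable exactly when $c\geqslant c_*$.
\item[(c)] We have $a>0$, $Q$ has a largest real root $u_1$, and for every $x\geqslant u_1$ the complex-valued solution of
\[
w''=-\tfrac12Q'(w),\qquad w(0)=x,\qquad w'(0)=i\sqrt{Q(x)}
\]
exists for all real times.
\end{enumerate}
\end{theorem}
For example, $u^5+u^2$ satisfies (c) and $u^5+u$ does not (Section~\ref{sec:ex}). For real-rooted $Q$ with $a>0$, Theorem~\ref{thm:real} gives $c_*=-m(Q)$. We do not compute $c_*$ when $Q$ has non-real roots.

\subsubsection{Characterization of the Binomial}
The last result is a converse to the variance formula of~\cite{Sk}. It assumes no bound on the degree.

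\begin{theorem}[Rigidity]\label{thm:binom}
A non-Gaussian family with $\Theta=\R$ has a variance formula if and only if it arises in Theorem~\ref{thm:list} from rows 1--3. In particular, a family with bounded support has a variance formula if and only if it is an affine image of a binomial family.
\end{theorem}

\subsection{Organization}
Section~\ref{sec:proofs} proves three lemmas and then Theorems~\ref{thm:list}--\ref{thm:any}. Section~\ref{sec:app} derives Theorem~\ref{thm:binom} and works out the examples. Section~\ref{sec:end} states what remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Lemmas}

We use three elementary properties of solutions of \eqref{eq:ode} in the complex plane.
\begin{itemize}
\item A solution can be continued along a line unless $|v|\to\infty$ at a finite point, because a bound on $v$ also bounds $v'$.
\item On a horizontal or vertical line, the second equation in \eqref{eq:ode} is a real differential equation. So if $v$ and its derivative along the line are real at one point, they stay real.
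\item The continuations along lines perpendicular to a given segment form a holomorphic function. Indeed, each is holomorphic in a thin rectangle around any compact piece of its line, and there it agrees with its neighbours.
\end{itemize}

Let $k\geqslant3$ and $a>0$, and suppose $Q$ has a largest real root $u_1$. The \emph{canonical solution} of \eqref{eq:ode} is defined to the left of $0$ by
\begin{equation}\label{eq:can}
-\theta=\int_{v(\theta)}^\infty Q(u)^{-1/2}\,du .
\end{equation}
If $u_1$ is multiple, it lives on $I=(-\infty,0)$ and tends to $u_1$ at $-\infty$. If $u_1$ is simple, it reaches $u_1$ at a finite point $-\ell_0$ and extends symmetrically to $I=(-2\ell_0,0)$.

The first lemma is a uniform version of the classical description of the singularities of \eqref{eq:ode}.

\begin{lemma}[Large Values]\label{lem:large}
Let $k\geqslant3$, $a>0$ and $\gamma=2/(k-2)$. There is a convergent Laurent series $\Phi(s)=A/s+\sum_{j\geqslant0}A_js^j$, with real coefficients and $A>0$, such that for every small $\delta>0$ and some $R=R(\delta)$ the following holds. If $v$ solves \eqref{eq:ode} near $\theta_1$ and $|v(\theta_1)|\geqslant R$, then near $\theta_1$
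\begin{equation}\label{eq:loc}
v(\theta)=\Phi(s(\theta)),\qquad s(\theta)^{k-2}=(\theta-\theta_0)^2,
\end{equation}
with $s$ holomorphic and $0<|\theta_0-\theta_1|<\delta$.

If in addition $v$ is holomorphic on a convex open set $\Omega\ni\theta_1$, then $\theta_0\notin\Omega$ and \eqref{eq:loc} holds on $\Omega\cap\{|\theta-\theta_0|<3\delta\}$. In particular $|v|<R$ at points whose distance from the complement of $\Omega$ is at least $\delta$.
\end{lemma}
\begin{proof}
For large $u>0$, termwise integration gives $\int_u^\infty Q^{-1/2}=u^{-1/\gamma}g(1/u)$, where $g$ is a real power series with $g(0)>0$. Thus $s=u^{-1}g(1/u)^\gamma$ is a holomorphic coordinate at $u=\infty$. Let $\Phi$ be its inverse. Take $\delta$ so small that $\Phi$ converges for $0<|s|<(4\delta)^\gamma$, and $R$ so large that $|s|<\delta^\gamma$ for $|u|\geqslant R$.

The identity $(d s^{1/\gamma}/du)^2=1/Q(u)$ persists for complex $u$. So a branch of $s(v(\theta))^{1/\gamma}$ has derivative $\pm1$ and equals $\pm(\theta-\theta_0)$, which is \eqref{eq:loc}. Along the segment from $\theta_1$ to $\theta_0$ we have $v\to\infty$, so $\theta_0\notin\Omega$. The branch $s$ then extends to the stated convex set, and the identity theorem applies.\qed
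\end{proof}
By construction, the canonical solution equals $\Phi((-\theta)^\gamma)$ near $0$.

\begin{lemma}[Shape of a Family]\label{lem:shape}
Suppose a family realizes $Q$.
\begin{enumerate}
\item[(i)] $\Theta$ is the maximal real interval of existence of the solution $v$, and $v\to+\infty$ at its finite endpoints.
\item[(ii)] $v$ has no poles in $\Theta+i\R$, unless $k=3$ and $a=-4/n$ for a positive integer $n$.
\item[(iii)] Let $k\geqslant4$, or let $k=3$ and $a>0$. Then $\Theta\neq\R$, $a>0$, and $Q$ has a real root. After a substitution $\theta\mapsto\pm\theta+b$, we have $\Theta=I$ and $v$ is the canonical solution. Hence the family is unique up to translation and reflection.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $v$ extended through a finite endpoint, so would $L=e^K$, contrary to (F2). Thus $|v|\to\infty$ there, and $v>0$.

(ii) Insert the principal part from (F1) into $(v')^2=Q(v)$ and compare leading terms.

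(iii) If $\Theta=\R$, then $v$ is entire by (ii). Lemma~\ref{lem:large}, applied to $v(\theta)$ if $a>0$ and to $v(i\theta)$ if $a<0$, shows that $v$ is bounded. It is then constant, which we excluded. So we may assume that $0$ is the right endpoint of $\Theta$. By (i), $a>0$ and \eqref{eq:can} holds near $0$.

If $Q$ had no real root, then $v'\geqslant\min\sqrt Q>0$ on $\Theta$. Such a function can neither tend to $+\infty$ at a finite left endpoint nor stay positive on $(-\infty,0)$. So $v$ is the canonical solution, and it determines $K$ up to an affine function.\qed
\end{proof}

\begin{lemma}[Limits]\label{lem:lim}
Let $Q_N\to Q$, where all polynomials have the same degree $k\geqslant3$ and positive leading coefficients. If every $Q_N$ is realizable, so is $Q$. Infinite divisibility passes to the limit.
\end{lemma}
\begin{proof}
Fix $x>0$ larger than all real roots of $Q$ and of the $Q_N$. By Lemma~\ref{lem:shape}(iii), $Q_N$ is realized by a family containing a centred law with variance $x$ and third moment $\sqrt{Q_N(x)}$. Let $K_N$ be its cumulant generating function.

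By continuous dependence in \eqref{eq:ode} and Lemma~\ref{lem:shape}(i), the $K_N$ are finite and converge on a fixed interval around $0$. The limit $K$ has a non-constant second derivative that solves \eqref{eq:ode}. By (F3) it is a cumulant generating function, and \eqref{eq:ode} extends to its whole domain by analyticity. Tilts and weak limits preserve infinite divisibility.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}

\paragraph{The listed families qualify.}
Rows 1, 2, 4, 5 and 6 are classical (see~\cite{Mo} for row 5), and the last column follows by differentiation. In rows 3 and 7, $L_0$ is a convergent Laurent series in $z$ with non-negative coefficients. Put
\[
U(\theta)=\sum_{j\in\Z}\frac{\rho^jz}{(1-\rho^jz)^2}.
\]
Row 7 has $v=rU(\theta)$. Row 3 has $v=-nU(\theta+\pi i)$, by Jacobi's identity
\[
\sum_{j\in\Z}\rho^{j(j-1)/2}z^j=\prod_{j\geqslant0}(1-\rho^{j+1})(1+\rho^jz)(1+\rho^{j+1}/z).
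\]
The Weierstrass function of the lattice $2\pi i\Z+(\log\rho)\Z$ satisfies $\wp=U+E_2/12$ and $\wp''=6\wp^2-E_4/24$ \cite[Ch.~I, \S\S6--7]{Si}. Hence $U''=6U^2+E_2U-\Delta$, which gives both formulas.

\paragraph{Necessity for $k\leqslant2$.}
Here $v''=\beta v+\beta'$, so $K$ is entire and $\Theta=\R$. By (F1),
\begin{equation}\label{eq:ridge}
\Re K(\theta+it)\leqslant K(\theta)\qquad(\theta,t\in\R).
\end{equation}
If $\beta=0$, then $v$ is a positive non-constant polynomial of degree at most two. So $K$ is a quartic with positive leading coefficient, and $\Re K(it)\to+\infty$. If $\beta<0$, then $K$ is a quadratic plus $b\cos(\sqrt{-\beta}\,(\theta-\theta_1))$ with $b>0$, and $\Re K(\theta_1+it)\to+\infty$. Both contradict \eqref{eq:ridge}.

So we may rescale to $\beta=1$. Up to an affine function, $K=\alpha_+e^\theta+\alpha_-e^{-\theta}+c\theta^2/2$, and \eqref{eq:ridge} reads
\[
(\alpha_+e^\theta+\alpha_-e^{-\theta})(1-\cos t)+ct^2/2\geqslant0 .
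\]
Taking $t=2\pi$ gives $c\geqslant0$. Taking $t=\pi$ and $\theta\to\pm\infty$ gives $\alpha_\pm\geqslant0$. This is row 1.

\paragraph{Necessity for $k=3$.}
Put $n=-4/a$, for now any non-zero real number. For a suitable constant $b$, the function $y=(b-v)/n$ satisfies $(y')^2=4y^3-g_2y-g_3$. The non-constant solutions of this equation are translates of a Weierstrass function~\cite[Ch.~XX]{WW}, or of one of its degenerate forms $(\pi/\omega)^2\big(\sin^{-2}(\pi\theta/\omega)-\frac13\big)$ and $\theta^{-2}$.

Thus $v$ is meromorphic in $\mathbb C$, and its pole set $Z$ is a coset of a discrete subgroup $\Lambda$. The pair $(n,Z)$ determines $v$ up to an additive constant. Since $v$ is real on $\Theta$, both $Z$ and $\Lambda$ are invariant under conjugation. By Lemma~\ref{lem:shape}(i), $\Theta$ is a component of $\R\setminus Z$.

Suppose first that $Z\cap\R=\emptyset$. Then $\Theta=\R$, and $n$ is a positive integer by Lemma~\ref{lem:shape}(ii). For $\zeta\in Z$ we have $0\neq\zeta-\bar\zeta\in\Lambda$, so we may rescale to $\Lambda\cap i\R=2\pi i\Z$. Then $\Im\zeta\in\pi\Z$ for all $\zeta\in Z$, and $\Im\zeta\notin2\pi\Z$ because $Z$ misses $\R$. It follows that $\Lambda=(\Lambda\cap\R)+2\pi i\Z$ and, after a real shift, $Z=\pi i+\Lambda$. This is the pole set of row 2 or row 3.

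Suppose next that $Z$ meets $\R$. We may assume that $0$ is the right endpoint of $\Theta$, so $Z=\Lambda$. Positivity of $v$ near $0$ gives $r=-n>0$. There are three cases.
\begin{itemize}
\item If $\Lambda=\{0\}$, we have the pole set of row 4.
\item If $\Lambda$ has rank one, its generator is real or imaginary. After rescaling we have the pole set of row 5 or row 6.
\item If $\Lambda$ has rank two, invariance under conjugation lets us assume $\Lambda\cap i\R=2\pi i\Z$ and $\Lambda\cap\R=\omega\Z$ with $\omega>0$. Then $\Theta=(-\omega,0)$. By Lemma~\ref{lem:shape}(ii), no point of $\Lambda$ has real part in $\Theta$. Hence $\Lambda=\omega\Z+2\pi i\Z$, the pole set of row 7 with $\rho=e^{-\omega}$.
\end{itemize}

In every case $L=L_0\exp(c\theta^2/2+b\theta+b')$ with real constants and $L_0$ from the table. For fixed $\theta\in\Theta$, each row satisfies $|L_0(\theta+2\pi ij)|\geqslant e^{-Cj}$ for $j=1,2,\dots$. Since $L$ is bounded on vertical lines, $c\geqslant0$.\qed

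\subsection{Proof of Theorem~\ref{thm:real}}

\paragraph{Necessity.}
By Lemma~\ref{lem:shape}, we may take $v$ to be the canonical solution, and it is holomorphic on $\Theta+i\R$. If $u_1=u_2$, then $m(Q)=\inf v\geqslant0$.

Otherwise shift $\theta$ so that $v(0)=u_1$. Then $w(t)=v(it)$ is the real solution of $w''=-Q'(w)/2$ that starts at rest at $u_1$. If $u_2$ is simple, $w$ oscillates periodically between $u_1$ and $u_2$ with time average $m(Q)$. If $u_2$ is multiple, $w$ tends to $u_2=m(Q)$. In both cases, as $t\to\infty$,
\[
\Re K(it)-K(0)=-\int_0^t(t-s)w(s)\,ds=-\big(m(Q)+o(1)\big)\frac{t^2}{2}.
\]
Now (F1) gives $m(Q)\geqslant0$.

\paragraph{Sufficiency: setup.}
Assume first that all roots are simple. Let $v$ solve \eqref{eq:ode} with $v(0)=u_1$, let $w(t)=v(it)$, and put
\[
\tau=\int_{u_2}^{u_1}|Q|^{-1/2},\qquad \ell=\int_{u_3}^{u_2}Q^{-1/2}.
\]
The function $w$ is even, real analytic and $2\tau$-periodic, with mean $m(Q)$. We will show that its other Fourier coefficients are non-negative. To do so we continue $v$ to the rectangle with corners $0,\ell,\ell+i\tau,i\tau$.

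On the left side, $v$ decreases from $u_1$ to $u_2$ and $v'=i\sqrt{|Q(v)|}$. On the top side, $v$ decreases from $u_2$ to $u_3$ and $v'=-\sqrt{Q(v)}$.

\paragraph{Step 1: no singularities.}
Fix $0<y<\tau$ and let $W(x)=v(x+iy)$. We claim that $W$ exists for all $x\geqslant0$. It starts on the real axis and enters the upper half-plane vertically.

Suppose it returns to the real axis at a time $T$. Then $W'(T)^2=Q(W(T))$ is real. But $W'(T)$ is not real, since otherwise $W$ would be real throughout. So $W'(T)$ is imaginary. By uniqueness, $W(-x)=\overline{W(x)}$ and $W(T+x)=\overline{W(T-x)}$, and $W$ extends periodically.

Suppose instead that $W$ stays in the upper half-plane. Put
\[
\varphi=\sum_{j=1}^k\arg(W-u_j),\qquad\text{with arguments in }(0,\pi).
\]
Then $\varphi(0+)=\pi$, so by continuity $W'=|Q(W)|^{1/2}e^{i\varphi/2}$. Wherever $\varphi=4\pi$ we would have $W'>0$, and hence
\[
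\varphi'=W'\sum_j\Im\frac1{W-u_j}<0 .
\]
Therefore $\varphi$ never reaches $4\pi$.

If $W$ blew up at a finite time $T$, Lemma~\ref{lem:large} would give $W(x)=\Phi(e^{-i\alpha}(T-x)^\gamma)$ near $T$, where $\alpha=\lim\arg W\in[0,\pi]$. Both $W$ and $W'$ would have limiting direction $e^{i\alpha}$. Since $\varphi\to k\alpha$, we would get
\[
k\alpha\leqslant4\pi\qquad\text{and}\qquad k\alpha/2-\alpha\in2\pi\Z .
\]
These force $\alpha=0$. Then $W$ is real near $T$, a contradiction. The claim follows.

\paragraph{Step 2: the sign of $\Im v$.}
By Step 1, $v$ is holomorphic near the closed rectangle $[0,\ell]+i[y,\tau]$ for every $y\in(0,\tau)$. It is real on the left and top sides. It is also real on the right side, because $v=u_3$ and $v'=0$ at $\ell+i\tau$.

Suppose $v$ were real at an interior point. Then $v'$ would be real or imaginary there. In the first case $v'$ stays real along the horizontal line through the point, which is false on the left side. In the second case $v'$ stays imaginary along the vertical line, which is false on the top side. So $h(x,t)=\Im v(x+it)$ has no interior zero. Since $h_x(0,t)=-w'(t)>0$ for $0<t<\tau$, we have $h>0$ inside.

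\paragraph{Step 3: Fourier coefficients.}
For an integer $j\geqslant1$ put $\lambda=j\pi/(\tau-y)$. The harmonic function $\sinh(\lambda(\ell-x))\sin(\lambda(t-y))$ vanishes on all sides of the rectangle except the left one. The harmonic function $h$ vanishes on all sides except the bottom one. Green's identity for this pair gives
\[
\sinh(\lambda\ell)\int_y^\tau(-w'(t))\sin(\lambda(t-y))\,dt
=\lambda\int_0^\ell h(x,y)\sinh(\lambda(\ell-x))\,dx\geqslant0 .
\]
Letting $y\to0$ and integrating by parts, we get $\int_0^\tau w(t)\cos(\lambda_jt)\,dt\geqslant0$, where $\lambda_j=j\pi/\tau$. Hence $w(t)=m(Q)+\sum_{j\geqslant1}b_j\cos(\lambda_jt)$, with $b_j\geqslant0$ decaying exponentially. Near $0$, therefore, $v$ is the second derivative of
\[
K(\theta)=m(Q)\frac{\theta^2}2+\sum_{j\geqslant1}\frac{b_j}{\lambda_j^2}\big(\cosh(\lambda_j\theta)-1\big).
\]
For $m(Q)\geqslant0$ this is the cumulant generating function of $N(0,m(Q))$ convolved with a symmetric compound Poisson law on $(\pi/\tau)\Z$. Its family realizes $Q$, and Lemma~\ref{lem:shape}(iii) gives uniqueness.

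\paragraph{Step 4: multiple roots.}
Choose $Q_N\to Q$ with simple real roots. We check that $m(Q_N)\to m(Q)$. For simple roots, the substitution $u=u_2+(u_1-u_2)\sin^2\psi$ shows that $m$ is the average of $u$ over $\psi\in[0,\pi/2]$ with weight $\prod_{j\geqslant3}(u-u_j)^{-1/2}$. Convergence is clear if the limit has $u_1=u_2$ or $u_2>u_3$. If it has $u_1>u_2=u_3$, the total weight tends to infinity by Fatou's lemma, while the weight stays bounded on each $[\varepsilon,\pi/2]$. The average then tends to $u_2$.

After shifting each $Q_N$ by $o(1)$ we may assume $m(Q_N)=m(Q)\geqslant0$. Lemma~\ref{lem:lim} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:any}}

Let $v$ be the canonical solution. The non-constant functions $w$ in (c) are exactly the continuations $t\mapsto v(\theta\pm it)$ with $\theta\in I$, the sign being that of $v'(\theta)$. So (c) says that $v$ is defined and extends holomorphically to $D=I+i\R$. This condition is unchanged by shifting $Q$, so (a) implies (c) by Lemma~\ref{lem:shape}. Clearly (b) implies (a).

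Assume (c). The set of $c$ for which $Q(u-c)$ is realizable is closed by Lemma~\ref{lem:lim}. It is stable under increasing $c$, by Gaussian convolution. It is bounded below by $-u_1$, because variances are positive. It remains to show that it is non-empty.

We invert the candidate Laplace transform and show that the result is positive outside a compact set. The right tail is handled by singularity analysis in the style of~\cite{FO}. A further Gaussian convolution then removes the negative part, in analogy with P\'olya's theorem on polynomials with positive coefficients~\cite{Po}.

\paragraph{Step 1: estimates.}
Note that $\gamma\leqslant1$. Let $K$ be holomorphic on $D$ and real on $I$, with $K''=v$. If $I$ is bounded, take $K$ symmetric about $-\ell_0$. Fix $\delta<1/3$ in Lemma~\ref{lem:large} with $-2\delta\in I$. Below, $C$ and $C_0$ denote constants depending only on $K$ and $\delta$.

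Let $\theta=-\eta+it$ with $0<\eta\leqslant\delta$, and let $J$ be any interval of length $\delta$. Then
\begin{equation}\label{eq:v}
|v(\theta)|\leqslant C\eta^{-\gamma},\qquad \int_J|v|\,dt\leqslant C\log\frac1\eta,\qquad\int_J|v'|\,dt\leqslant C\eta^{-\gamma}.
\end{equation}
This is clear if $|v|<R$ on $-\eta+iJ$. Otherwise \eqref{eq:loc} holds on this whole segment, with $|\Re(\theta-\theta_0)|\geqslant\eta$. It gives $|v|\leqslant C|\theta-\theta_0|^{-\gamma}$ and $|v'|\leqslant C|\theta-\theta_0|^{-\gamma-1}$, from which \eqref{eq:v} follows.

We have $|v|<R$ on the line $\Re\theta=-\delta$. Integrating along it and then horizontally, we obtain
\begin{equation}\label{eq:K}
|K'(\theta)|\leqslant C\Big(\log\frac1\eta+|t|\Big),\qquad|K(\theta)|\leqslant C_0(1+t^2).
\end{equation}
In particular $K(0):=\lim_{\eta\downarrow0}K(-\eta)$ is finite. By Lemma~\ref{lem:large}, $v$ is bounded when $\Re\theta$ lies in a compact subset of $I$. The same integration gives $|K|\leqslant Rt^2/2+O(1+|t|)$ there.

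Let $c\geqslant\max(2R,4C_0)$ and $L_c(\theta)=\exp(K(\theta)+c\theta^2/2)$. This function has Gaussian decay on vertical lines in $D$, locally uniformly in the line. Therefore
\[
f(x)=\frac1{2\pi}\int_\R L_c(\xi+it)\,e^{-(\xi+it)x}\,dt
\]
is real, continuous and independent of $\xi\in I$. It is $O(e^{-\xi x})$ for each $\xi\in I$, and Fourier inversion gives $\int e^{\xi x}f(x)\,dx=L_c(\xi)$ on $I$.

\paragraph{Step 2: the right tail.}
For large $x$ take $\eta=1/x$ and $\theta=-\eta+it$. With $M=K'(\theta)+c\theta$, three integrations by parts give
\[
x^3f(x)=\frac1{2\pi}\int_\R L_c(\theta)\big(v'+3(v+c)M+M^3\big)e^{-\theta x}\,dt .
\]
Once $c\eta^2\leqslant1$, \eqref{eq:K} gives $|L_c(\theta)e^{-\theta x}|\leqslant Ce^{-ct^2/4}$. By \eqref{eq:v} and \eqref{eq:K}, the terms containing $M$ contribute $O(\log^3x)$ for fixed $c$. The term $v'$ over $|t|>\delta$ contributes in absolute value at most
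\begin{equation}\label{eq:err}
Cx^\gamma\sum_{j\geqslant1}e^{-cj^2\delta^2/4}.
\end{equation}
For $|t|\leqslant\delta$ we have $v=\Phi((-\theta)^\gamma)$, so $v'=A\gamma(-\theta)^{-\gamma-1}(1+O(|\theta|^\gamma))$. Substitute $t=\eta y$. For fixed $y$, \eqref{eq:K} shows that $L_c(\theta)\to e^{K(0)}$. By dominated convergence, this part divided by $x^\gamma$ tends to
\[
\frac{A\gamma e^{K(0)}}{2\pi}\int_\R\frac{e^{1-iy}\,dy}{(1-iy)^{\gamma+1}}=\frac{Ae^{K(0)}}{\Gamma(\gamma)}=:3B>0,
\]
by Laplace's integral for $1/\Gamma$. The constant $B$ does not depend on $c$. Fix $c$ so large that \eqref{eq:err} is at most $Bx^\gamma$. Then
\begin{equation}\label{eq:tail}
f(x)\geqslant Bx^{\gamma-3}\quad\text{for all large }x.
\end{equation}

\paragraph{Step 3: the left tail.}
If $I$ is bounded, the symmetry of $K$ gives
\[
f(-x)=e^{2c\ell_0^2-2\ell_0x}f(x-2c\ell_0).
\]
So $f(-x)$ is at least a positive multiple of $x^{\gamma-3}e^{-2\ell_0x}$ for large $x$.

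If $I=(-\infty,0)$, then $|v|<R\leqslant c/2$ on $\Re\theta\leqslant-\delta$. So every sufficiently negative $x$ equals $K'(\xi)+c\xi$ for some $\xi\leqslant-\delta$. With this $\xi$,
\[
f(x)=\frac{L_c(\xi)e^{-\xi x}}{2\pi}\int_\R e^{E(t)-ct^2/2}\,dt,
\]
where $E(t)=K(\xi+it)-K(\xi)-itK'(\xi)$ satisfies $|E(t)|\leqslant ct^2/4$. Since $|e^E-1|\leqslant e^{ct^2/4}-1$, the integral is at least $(2-\sqrt2)\sqrt{2\pi/c}>0$.

In both cases $f$ is positive outside a compact set. Moreover
\begin{equation}\label{eq:pos}
\int e^{\xi x}f(x)\,dx\in(0,+\infty]\qquad\text{for every }\xi\in\R .
\end{equation}
On $I$ the integral equals $L_c(\xi)$. At a finite endpoint of $I$ it equals the positive limit of $L_c$, by monotone convergence on the relevant tail. Beyond a finite endpoint it is $+\infty$, by the lower bounds on the tails.

\paragraph{Step 4: smoothing.}
Write $f=f_+-f_-$, where $f_-$ has compact support. For $T\geqslant1$ put
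\[
H_T(\xi)=\int f_+(y)e^{\xi y-y^2/(2T)}\,dy-\int f_-(y)e^{\xi y}\,dy .
\]
This is continuous in $\xi$ and increasing in $T$. By \eqref{eq:pos}, for each $\xi$ it is positive once $T$ is large. Also $H_1(\xi)>0$ for large $|\xi|$, because $f_+$ has mass on both sides of the support of $f_-$. The sets $\{\xi:H_T(\xi)\leqslant0\}$ are therefore compact and decreasing, with empty intersection. So one of them is empty.

For that $T$, let $\phi_T$ be the density of $N(0,T)$. Then
\[
(f*\phi_T)(x)=\phi_T(x)\int f(y)e^{xy/T-y^2/(2T)}\,dy\geqslant\phi_T(x)H_T(x/T)>0 .
\]
This positive function has Laplace transform $L_{c+T}$ on $I$. The family it generates has variance $v+c+T$, so it realizes $Q(u-c-T)$.\qed

\section{Applications}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:binom}}
Suppose $\Theta=\R$ and the family has a variance formula. Lemma~\ref{lem:shape}(iii) gives $k\leqslant3$, so Theorem~\ref{thm:list} applies. Gaussian convolution does not change $\Theta$, and the rows with $\Theta=\R$ are 1--3.

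A family with bounded support has $\Theta=\R$. Rows 1 and 3 have unbounded support, and so does every convolution with $N(0,c)$ for $c>0$. Only the binomial remains. The converse statements are part of Theorem~\ref{thm:list}.\qed

\subsection{Examples with Non-real Roots}\label{sec:ex}
Let $k\geqslant4$, and let $Q$ have non-negative coefficients and be divisible by $u^2$. The canonical solution lives on $(-\infty,0)$, where $v>0$ and $v'>0$. By \eqref{eq:ode}, every derivative of $v$ is a polynomial in $v$ and $v'$ with non-negative coefficients. Bernstein's theorem~\cite[Ch.~IV]{Wi} says that a function on $(-\infty,0)$ that is non-negative together with all its derivatives is the Laplace transform of a positive measure on $[0,\infty)$. So $v$ is holomorphic on $\Re\theta<0$, and (c) holds. This covers $u^5+u^2$. A similar use of absolute monotonicity for variance functions is due to Bar-Lev (see~\cite{LM}).

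Now let $k\geqslant4$ and $a>0$, and let $Q$ have exactly one real root, which is simple. For $x=u_1$ the solution in (c) is real and decreasing for $t>0$. It reaches $-\infty$ at the finite time $\int_{-\infty}^{u_1}|Q|^{-1/2}$. So no shift of $Q$ is realizable. This covers $u^5+u$.

\section{Conclusion}\label{sec:end}
Among families with bounded support, the variance formula characterizes the binomial up to affine maps. Without that restriction, the non-Gaussian families with formulas of degree at most two fall into seven types, up to affine maps and Gaussian factors, and formulas of every higher degree occur.

Two questions remain open. One is the value of $c_*$ in Theorem~\ref{thm:any} when $Q$ has non-real roots. The other is whether Theorem~\ref{thm:binom} holds for bounded support when $\mu_4$ is replaced by a single even central moment of higher order.

\end{document}
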